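# How Long Must a Description Be? The Value of Task Descriptions to Computationally Bounded Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A task description can stand in for demonstrations in in-context learning. Its value has recently been computed for Gaussian descriptions, linear tasks, and a Bayes-optimal predictor. But a description can say anything about a task, and a learner has limited computation. We study arbitrary descriptions of $d$-dimensional single-index tasks with generative exponent $k$. The learner is a predictor of low interaction order, a class that contains all low-degree polynomials. With the best description of $B\le d^{1-\Omega(1)}$ bits, the number of demonstrations needed is, up to logarithmic factors,

$$d\left(\frac{d}{B+\sqrt d}\right)^{k-2}.$$

No way of choosing the first $\sqrt d$ bits lowers the exponent. Beyond that length, doubling the description divides the demonstrations by $2^{k-2}$, and a polynomial-time predictor attains this rate. The lower bound follows from a theorem that holds for every prior: a description's Bayes-optimal learning curve in the linear model limits its use in the nonlinear one. The proof decomposes any prior into components whose Gaussian smoothings satisfy a dimension-free Poincaré inequality.

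## 1 Introduction

A prompt can convey a task by describing it, by demonstrating it, or by doing both (Brown et al., 2020). Nguyen, Jiang, and Kong (2026) put the two on one scale. They treat a description as a prior over tasks, and define its effective sample size (ESS) as the number of further demonstrations that would lower the error as much. They compute the Bayes-optimal ESS in linear regression for Gaussian descriptions, which may be partial or unreliable.

Two questions remain. First, a description need not be Gaussian. It can list constraints, name a structure, or encode the task in any other way. Second, a model need not be Bayes-optimal, and on many nonlinear tasks no efficient model is believed to be. A description may then help by shortening a search, and its Bayes-optimal ESS can greatly understate its value. How many demonstrations can a description save a learner with limited computation, and how long must it be to save them?

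We answer these questions for single-index tasks, a standard nonlinear setting for in-context learning (Oko et al., 2024). A Bayes-optimal predictor learns them from $O(d)$ demonstrations. The best known efficient methods need about $d^{k/2}$, where $k$ is the generative exponent (Damian et al., 2024). We limit computation by limiting how many demonstration inputs a predictor can combine in one term. Its processing of the description is unrestricted.

Our contributions are the following.

- **We bound the value of every description by its learning curve in the linear model.** The bound needs no independence, symmetry, or smoothness of the prior. To our knowledge, it is the first low-degree estimation bound that applies to every prior and still locates the thresholds of the standard ones (Section 3).
- **We determine the exchange rate between bits and demonstrations.** It has a threshold at $\sqrt d$ bits. Up to logarithmic factors, no encoding does better than stating some of the task's coordinates. The same law holds for noisy sparse parities (Section 4).
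- **We show that a useful description can be checked long before it can be used.** This is why lower bounds based on hypothesis testing cannot give the exchange rate (Section 5).

## 2 Problem Setup

**Tasks and demonstrations.** A task is a unit vector $w\in\mathbb R^d$, and the baseline prior is uniform on the sphere. A prompt has $n$ demonstrations $(x_i,y_i)$ and a query $x$, with independent inputs from $\mathcal N(0,I_d)$. Each label $y\in[-1,1]$ is drawn from a known law that depends only on $z=w^\top x$. This law stays fixed as $d$ grows.

Let $\ell(z,y)$ be the density of $(z,y)$ relative to the product of its marginals. We assume that labels are noisy, in the sense that

$$1/A\le \ell\le A\tag{1}$$

for a constant $A$. This holds in classification whenever every class has probability bounded away from zero at every input.

Let $h_j$ be the orthonormal Hermite polynomials, and put

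$$\zeta_j(y)=\mathbb E[h_j(z)\mid y],\qquad \lambda_j^2=\mathbb E\,\zeta_j(y)^2 .$$

The *generative exponent* $k$ is the least $j\ge1$ with $\lambda_j\ne0$. We assume $k\ge2$. Every such $k$ occurs: take $y=\pm1$ with $\mathbb E[y\mid z]=\psi^{(k)}(z)/\varphi(z)$, where $\psi\geq0$ is a small, smooth, compactly supported bump and $\varphi$ is the Gaussian density.

**Descriptions.** A description is any random variable $m$ that is independent of the demonstrations and the query given $w$. It *has at most $B$ bits* if its mutual information with $w$ is at most $B$ bits. This includes every string of $B$ binary digits, however it was computed from the task.

**Prediction error.** Let $\sigma(z)=\mathbb E[y\mid z]$. The error of a prediction $\hat y$ is $\mathbb E(\hat y-\sigma(w^\top x))^2$. The best constant prediction has error $V=\operatorname{Var}\sigma(z)\le1$, and we assume $V>0$.

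**Definition 1 (Order of a predictor).** A predictor has *order* $D$ if

$$\hat y=\sum_{S\subseteq[n],\ |S|\le D} f_S\big(m,\ y_1,\dots,y_n,\ x,\ (x_i)_{i\in S}\big)$$

for some square-integrable functions $f_S$. We write $R_D^{\rm desc}(n)$ and $R_D^{\rm base}(n)$ for the infimum of the error over such predictors, with and without the description.

This is a version of the samplewise or coordinate degree of Brennan et al. (2021) and Kunisky (2024). The class contains all polynomials of degree $D$ in the inputs. It also contains linear-attention networks of depth $\log_3D$, with any width and any square-integrable embedding of individual tokens. Polylogarithmic $D$ is the usual proxy for efficient computation.

**Definition 2 (Linear learning curve).** Let $u_b=\sqrt b\,w+g$, where $g\sim\mathcal N(0,I_d)$ is independent of $(w,m)$. The description's *linear learning curve* is

$$q(b)=\mathbb E\,\big\|\mathbb E[w\mid m,u_b]\big\|^2 .$$

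The vector $u_b$ is sufficient for linear regression with unit noise and Gram matrix $bI_d$. So $1-q(b)$ is the Bayes-optimal error after $b$ idealized linear demonstrations. Let $q_0$ be the curve without a description. The ESS of Nguyen et al. (2026) in this model, $\mathrm{ESS}^{\rm lin}_b$, solves $q(b)=q_0(b+\mathrm{ESS}^{\rm lin}_b)$. Since $q_0(b)\le b/d$ (Lemma 8),

$$q(b)\le\frac{b+\mathrm{ESS}_b^{\rm lin}}{d}.\tag{2}$$

## 3 The Value of an Arbitrary Description

Write $C_{n,D}=CD^{16}\log^8(2n)$, where $C$ depends only on $A$. We have not optimized the exponents.

**Theorem 1 (Arbitrary descriptions).** *For every joint distribution of a unit vector $w$ and a description $m$, all $n,D\ge1$, and every $b>0$,*

$$V-R_D^{\rm desc}(n)\ \le\ C_{n,D}\left(q(b)+\frac1b\right)\left(1+\frac nb\right)^{1/(k-1)}.\tag{3}$$

Thus any $b$ at which $q(b)+1/b$ is polynomially small is a bottleneck. To remove a constant share of the error, a predictor of polylogarithmic order needs

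$$n\ \gtrsim\ \frac{b}{(q(b)+1/b)^{k-1}},\tag{4}$$

where $\gtrsim$ hides logarithmic factors.

A heuristic explains the expression. Suppose a learner holds an estimate whose squared correlation with $w$ is $q$. One pass over the demonstrations turns it into a linear observation of strength about $b=nq^{k-1}$. Combining that observation with the description gives a new estimate of quality $q(b)$. The iteration stalls at any $b$ with $n\,q(b)^{k-1}<b$. Theorem 1 shows that, apart from the term $1/b$, every low-order predictor stalls there too.

**The linear ESS limits the nonlinear value.** Suppose that $\mathrm{ESS}^{\rm lin}_b\le b$ at some $b$ between $\sqrt d$ and $d^{1-\Omega(1)}$. By (2) and (4), the learner then needs $n\gtrsim d(d/b)^{k-2}$ demonstrations, however much the description says. Table 1 gives examples. Its last two descriptions have zero-shot linear ESS equal to zero, so the whole curve matters.

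**Table 1. Lower bounds from Theorem 1.** Here $c\le d^{1-\Omega(1)}$, $r,s\ge d^{\Omega(1)}$, and $s$ divides $d$. The first three rows are attained in polynomial time (Appendix A.5). The last agrees with the sparse threshold of Chen et al. (2026).

| Description | Bound on $q(b)$ | Choice of $b$ | Demonstrations |
|---|---|---|---|
| None | $b/d$ | $\sqrt d$ | $d^{k/2}$ |
| Gaussian, adding precision $c$ | $(b+c)/d$ | $c+\sqrt d$ | $d\,\big(d/(c+\sqrt d)\big)^{k-2}$ |
| Uniform in a named subspace of dimension $r$ | $b/r$ | $\sqrt r$ | $r^{k/2}$ |
| Uniform with $s$ nonzero entries $\pm s^{-1/2}$ in a named basis | $O(b/d)$ for $b\le s$ | $\min\{s,\sqrt d\}$ | $\min\{s^k,d^{k/2}\}$ |

**Every prior is a mixture of regular priors.** Lower bounds for low-degree estimation are sums of squared cumulants of the prior (Schramm and Wein, 2022). For a general description these sums are useless, because a single unresolved choice between two clusters of tasks can make the cumulants large. We remove this obstacle by telling the learner slightly more.

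Write $q_\nu$ for the linear learning curve of a prior $\nu$ with no further description. Call $\nu$ *$b$-regular* if, when $w\sim\nu$,

$$\operatorname{Var}h(u_b)\le2\,\mathbb E\|\nabla h(u_b)\|^2\quad\text{for every polynomial }h.\tag{5}$$

**Proposition 2 (Regular decomposition).** *Let $\mu$ be a finitely supported prior on the unit sphere, and let $b>0$. Then $\mu$ is a finite mixture $\sum_\omega\pi_\omega\nu_\omega$ of $b$-regular priors with*

$$\sum_\omega\pi_\omega\,q_{\nu_\omega}(b)\le2\,q_\mu(3b).$$

Revealing the component thus changes the learning curve only by constant factors. Within a component, (5) bounds every cumulant in terms of that curve.

## 4 The Value of a Description of Given Length

We now use the uniform baseline prior and optimize over descriptions. Define

$$n^\star(B)=d\left(\frac d{B+\sqrt d}\right)^{k-2}.$$

**Theorem 3 (Bits and demonstrations).**

*(i) Every description of at most $B$ bits satisfies*

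$$V-R_D^{\rm desc}(n)\le3\,C_{n,D}\left(\frac{n+B+\sqrt d}{n^\star(B)}\right)^{1/(k-1)}.$$

*(ii) Fix $\varepsilon>0$. For large $d$ and $0\le B\le d$, there are a description of at most $B$ binary digits and a polynomial-time predictor of order $O(\log d)$ with the following property. Given $O(n^\star(B)\log^{k-1}d)$ demonstrations, the predictor has error at most $\varepsilon$ on every task.*

Take $B=d^\beta$ with $0\le\beta<1$, fix $\varepsilon<V$, and let $D$ lie between a large multiple of $\log d$ and $d^{o(1)}$. The two parts show that, with the best description, the number of demonstrations needed for error $\varepsilon$ is

$$\begin{cases}d^{\,k/2+o(1)},&\beta\le1/2,\\[2pt] d^{\,1+(1-\beta)(k-2)+o(1)},&\beta\ge1/2.\end{cases}$$

For example, a task with $k=4$ needs about $d^2$ demonstrations with any description of $\sqrt d$ bits. It needs about $d^{3/2}$ with a well-chosen description of $d^{3/4}$ bits.

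**A description can be worth far more to a bounded learner.** Let $k\ge3$ and $\beta>1/2$. By part (i) with $B=0$, the baseline curve $R_D^{\rm base}$ stays above $\varepsilon$ until $d^{k/2-o(1)}$ demonstrations. The description in part (ii) therefore has ESS at least $d^{k/2-o(1)}$. An unbounded learner reaches error $\varepsilon$ from $O(d)$ demonstrations alone, by minimizing empirical error over a net of $e^{O(d)}$ tasks. At this accuracy, no description can save it more than $O(d)$ demonstrations.

**A partial description is optimal.** The description in part (ii) states about $B/\log d$ coordinates of the task. It is a rounded form of the partial description of Nguyen et al. (2026). By part (i), hashes, error-correcting codes, and all other encodings improve on it by at most logarithmic factors, for predictors of polylogarithmic order.

**The law extends to other task families.** In a *noisy $k$-parity task*, $w$ lies in $\{\pm d^{-1/2}\}^d$ and the baseline prior is uniform. An input is a uniform tuple $(i_1,\dots,i_k)\in[d]^k$ together with a uniform sign $\xi$. The label is $\xi\operatorname{sign}(w_{i_1}\cdots w_{i_k})$, flipped with a fixed probability in $(0,1/2)$.

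**Corollary 4 (Parities and spiked tensors).**

*(i) Theorems 1 and 3 hold for noisy $k$-parity tasks.*

*(ii) Let $Y=\sqrt n\,w^{\otimes k}+G$, where $G$ has independent standard normal entries and $(w,m)$ is arbitrary with $\|w\|=1$. If $f(m,Y)$ is a polynomial of degree $D\geq1$ in $Y$, then for $1\le r\le k$ and $b>0$,*

$$\mathbb E\|f-w^{\otimes r}\|^2\ge1-C_kD^8\,\big(q(b)+1/b\big)\,(1+n/b)^{1/(k-1)}.$$

For spiked tensors of even order, running time $e^{\tilde O(B)}$ lowers the required $n$ to about $d^{k/2}/B^{k/2-1}$ (Wein et al., 2019). For $k\ge4$ and $0<\beta<1$, this is polynomially smaller than $n^\star(B)$. Our lower bound is therefore stronger than any bound obtained by trying all $2^B$ descriptions.

## 5 The Cost of Unreliability

As in Nguyen et al. (2026), let a description be relevant with probability $p$, independently of the task. An irrelevant description is independent of the task.

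**Corollary 5 (Unreliable descriptions).** *Whatever a relevant description says,*

$$R_D^{\rm desc}(n)\ge(1-p)\left[V-3\,C_{n,D}\left(\frac{n+\sqrt d}{d^{k/2}}\right)^{1/(k-1)}\right].$$

*If the relevant description is that of Theorem 3(ii), a polynomial-time predictor that does not know $p$ has error at most $(1-p)V+\varepsilon$ after $O(n^\star(B)\log^{k-1}d)$ demonstrations.*

For a low-order learner, the error floor caused by unreliability thus lasts until about $d^{k/2}$ demonstrations. Reaching the floor takes no more demonstrations, in order of magnitude, than using a reliable description.

**Checking a description is easier than using it.** Suppose a description supplies a unit vector $v$ with $(v^\top w)^2\approx B/d$. The statistic $\zeta_k(y)h_k(v^\top x)$ has mean $\lambda_k^2(v^\top w)^k$ and variance at most $A$. About $(d/B)^k$ demonstrations therefore confirm that the description is relevant. For $B\gg\sqrt d$, this is smaller than $n^\star(B)$ by a factor of $B^2/d$. Between the two counts, a low-order learner can tell the demonstrations from noise and still cannot predict.

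## 6 Related Work

**Descriptions and side information.** Nguyen et al. (2026) supply the question and the measure of value that we use. It is known that a correlated starting point helps efficient algorithms (Richard and Montanari, 2014; Ben Arous et al., 2021). Our upper bound combines this idea with the partial-trace method of Hopkins et al. (2016) and Damian et al. (2024). The main new claim of Theorem 3 is the converse over all descriptions. Brennan and Bresler (2020) conjecture that planted clique stays hard under certain kinds of leakage. Theorem 3 finds how much arbitrary leakage our tasks tolerate against low-order predictors.

**Computational lower bounds.** Damian et al. (2024) prove statistical-query and low-degree testing bounds of order $d^{k/2}$, and Chen et al. (2026) treat sparse priors. For testing, general priors can be handled through the overlap of two independent draws (Bandeira et al., 2022). For estimation, the cumulant method of Schramm and Wein (2022) has been developed by Sohn and Wein (2025) and Even et al. (2025). Montanari and Wein (2022) relate low-degree estimation to message passing, and Tsirkas et al. (2026) relate it to the Franz–Parisi potential. These works evaluate their bounds using independence or other structure in the prior, which an arbitrary description destroys. Our Lemma 7 adapts the dual-certificate form of the cumulant method.

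**Decomposing measures.** Splitting a measure into well-behaved components at small information cost underlies work of Austin (2018) and Eldan (2020), and presampling in cryptography (Unruh, 2007). Our proof of Proposition 2 uses the link between envelopes of entropy differences and maximal correlation described by Anantharam et al. (2013). What we add is a bound on the cost in terms of the prior's own learning curve, and the resulting control of all cumulants.

## 7 Discussion

For a low-order learner, any description is limited by its linear learning curve, which is the object behind the predictive ESS. Optimizing over descriptions gives the exact exponent of the exchange between bits and demonstrations. A description shorter than $\sqrt d$ bits leaves this exponent unchanged. For $k\ge3$, a polynomially longer one can replace nearly all of the demonstrations.

**Limitations and future work.** Our lower bounds are unconditional for predictors of order $D$ under mean squared error. They do not cover all polynomial-time algorithms or deep softmax Transformers, and low-degree predictions have known exceptions (Holmgren and Wein, 2021). They also require label noise. The dependence on $D$ is not sharp, and we do not claim that Theorem 1 is tight for every prior. Descriptions written after seeing the same demonstrations, such as reasoning traces, are not covered.

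## A Proofs

**Notation.** Tensor norms are Frobenius norms, $T[G]$ denotes contraction, and information is measured in nats. The symmetric Hermite tensor $H_j(x)$ is defined by $\langle v^{\otimes j},H_j(x)\rangle=h_j(v^\top x)$ for unit $v$. Different orders are orthogonal. Moreover $\mathbb E\langle T,H_j(x)\rangle^2\le\|T\|^2$, with equality for symmetric $T$. We have

$$\ell(z,y)=1+\sum_{j\ge k}\zeta_j(y)h_j(z),\qquad\sigma=a_0+\sum_{j\ge k}a_jh_j,$$

where $\sum_{j\ge k}\lambda_j^2\le A$, $\zeta_j^2\le A$, and $\sum_{j\ge k}a_j^2=V$.

We use three standard facts about priors $\nu$ on the sphere.

- **(Q1)** $q_\nu(b)$ is nondecreasing in $b$.
- **(Q2)** $I_\nu(b):=I(w;u_b)=\frac12\int_0^b(1-q_\nu(s))\,ds$ (Guo et al., 2005).
- **(Q3)** $q_\nu(b)$ is weakly continuous in $\nu$. This follows by dominated convergence from
$$q_\nu(b)=\int\frac{\|\int w\,\varphi(u-\sqrt bw)\,d\nu\|^2}{\int\varphi(u-\sqrt bw)\,d\nu}\,du,$$
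where $\varphi$ is the standard Gaussian density on $\mathbb R^d$.

### A.1 Regular Decomposition

*Proof of Proposition 2.* On the simplex of priors supported within the support of $\mu$, define

$$\Phi(\nu)=H(\nu)-2I_\nu(b),$$

where $H$ is Shannon entropy. By (Q2) and (Q3), $\Phi$ is continuous, so the convex hull of its graph is compact. Hence some finite decomposition $\mu=\sum_\omega\pi_\omega\nu_\omega$, with positive weights, maximizes $\sum_\omega\pi_\omega\Phi(\nu_\omega)$.

*Part I: the components are regular.* Fix a component $\nu$ and a function $\phi(w)$ with mean zero under $\nu$. For small $\epsilon$, split $\nu$ equally into $\nu^\pm=(1\pm\epsilon\phi)\nu$, and let $\xi$ be the sign. By maximality,

$$0\ge\tfrac12\Phi(\nu^+)+\tfrac12\Phi(\nu^-)-\Phi(\nu)=2I(\xi;u_b)-I(\xi;w).$$

Here $\mathbb E[\xi\mid w]=\epsilon\phi$ and $\mathbb E[\xi\mid u_b]=\epsilon\,\mathbb E[\phi\mid u_b]$. Therefore

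$$I(\xi;w)=\tfrac{\epsilon^2}2\,\mathbb E\phi^2+O(\epsilon^4),\qquad I(\xi;u_b)=\tfrac{\epsilon^2}2\,\mathbb E\big(\mathbb E[\phi\mid u_b]\big)^2+O(\epsilon^4).$$

Letting $\epsilon\to0$ gives $\|\mathbb E[\phi\mid u_b]\|_2^2\le\frac12\|\phi\|_2^2$.

Now let $h(u_b)$ be a centered polynomial, and take $\phi=\mathbb E[h\mid w]$. Then

$$\|\phi\|_2^2=\mathbb E\big[h\,\mathbb E[\phi\mid u_b]\big]\le\|h\|_2\|\phi\|_2/\sqrt2,$$

so $\|\phi\|_2^2\le\frac12\operatorname{Var}h$. The law of total variance gives $\operatorname{Var}h\le2\,\mathbb E\operatorname{Var}(h\mid w)$. The Gaussian Poincaré inequality, applied given $w$, yields (5).

*Part II: the cost.* Regard $\omega$ as a random label. Comparing with the trivial decomposition gives $I(\omega;w)\le2I(\omega;u_b)$. Put $\tilde q=\sum_\omega\pi_\omega q_{\nu_\omega}$. By (Q2),

$$\Psi(s):=I(\omega;u_s)=I_\mu(s)-\sum_\omega\pi_\omega I_{\nu_\omega}(s)=\frac12\int_0^s(\tilde q-q_\mu).$$

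Data processing gives $\Psi(3b)\le I(\omega;w)\le2\Psi(b)$. Using (Q1),

$$b\big(\tilde q(b)-q_\mu(3b)\big)\le\Psi(3b)-\Psi(b)\le\Psi(b)\le\tfrac b2\,\tilde q(b).$$

Thus $\tilde q(b)\le2q_\mu(3b)$. ∎

### A.2 Cumulants of a Regular Prior

For positive integers $j_0,\dots,j_t$, let

$$\kappa_{j_0,\dots,j_t}=\kappa(w^{\otimes j_0},\dots,w^{\otimes j_t})$$

be the tensor of joint cumulants that take one entry from each argument. For $t=0$ this is the moment $\mathbb Ew^{\otimes j_0}$.

**Lemma 6.** *Let $\nu$ be $b$-regular, and put $\bar q=q_\nu(b)+1/b$ and $N=j_0+\dots+j_t$. Then*

$$\|\kappa_{j_0,\dots,j_t}\|^2\le(2N^4\bar q)^N\,(b\bar q)^{-t}.$$

*Proof.* Write $u=u_b$. Define symmetric tensor-valued polynomials $P_j$, the Appell polynomials of $u$, by

$$\frac{e^{\theta^\top u}}{\mathbb Ee^{\theta^\top u}}=\sum_{j\ge0}\frac{\langle\theta^{\otimes j},P_j(u)\rangle}{j!}.$$

Then $P_0=1$ and $\mathbb EP_j=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_a$, differentiating gives $\partial_a\langle T,P_j\rangle=j\langle T_a,P_{j-1}\rangle$. Induction using (5) yields

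$$\mathbb E\langle T,P_j(u)\rangle^2\le2^j\,(j!)^2\,\|T\|^2.\tag{6}$$

Let $K_s$ be the $s$th cumulant tensor of $w$. Since $g$ is independent of $w$,

$$\frac{\mathbb E[w\,e^{\theta^\top u}]}{\mathbb Ee^{\theta^\top u}}=\frac{\mathbb E[w\,e^{\sqrt b\,\theta^\top w}]}{\mathbb Ee^{\sqrt b\,\theta^\top w}}=\sum_{j\ge0}\frac{b^{j/2}K_{j+1}[\theta^{\otimes j}]}{j!}.$$

Comparing coefficients,

$$b^{j/2}K_{j+1}=\mathbb E[w\otimes P_j(u)]=\mathbb E\big[\mathbb E[w\mid u]\otimes P_j(u)\big].$$

By (6) and Cauchy–Schwarz, $\|\mathbb E[F P_j(u)]\|^2\le2^j(j!)^2\,\mathbb EF^2$ for every scalar $F$. Apply this to each coordinate of $\mathbb E[w\mid u]$ and sum. We obtain $\|K_{j+1}\|^2\le(2/b)^j(j!)^2q_\nu(b)$. In particular,

$$\|K_s\|^2\le(2N^2/b)^s\,b\bar q\qquad(1\le s\le N).\tag{7}$$

The formula of Leonov and Shiryaev (1959) for cumulants of products writes $\kappa_{j_0,\dots,j_t}$ as a sum over those partitions of the $N$ index positions that connect the $t+1$ arguments. Each partition contributes the tensor product of one $K_s$ for each block of size $s$.

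If such a partition has $v$ blocks, then blocks and arguments form a connected bipartite multigraph with $v+t+1$ vertices and $N$ edges. Hence $v\le N-t$. By (7) and $b\bar q\ge1$, its contribution has squared norm at most $(2N^2/b)^N(b\bar q)^{N-t}$. There are at most $N^N$ partitions, and the triangle inequality finishes the proof. ∎

### A.3 Arbitrary Descriptions

**Lemma 7.** *Let the prior be finitely supported and let $r\ge1$. Every tensor-valued function $f$ of the demonstrations that has order $D$ satisfies $(\mathbb E\langle f,w^{\otimes r}\rangle)^2\le\rho_r^2\,\mathbb E\|f\|^2$, where*

$$\rho_r^2=\sum_{t=0}^D\frac{(An)^t}{t!}\sum_{j_1,\dots,j_t\ge k}\lambda_{j_1}^2\cdots\lambda_{j_t}^2\,\|\kappa_{r,j_1,\dots,j_t}\|^2.\tag{8}$$

*Proof.* Let $\mathbb E_0$ refer to the law under which all inputs and labels are independent, with their usual marginals. Under task $w$, the demonstrations have density $\prod_iL_i(w)$ relative to this law, where $L_i(w)=\ell(w^\top x_i,y_i)$.

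Holding the demonstrations fixed and taking cumulants over the prior, put

$$c_S=\kappa\big(w^{\otimes r},(L_i(w))_{i\in S}\big),\qquad S\subseteq[n].$$

In the moment–cumulant formula, group the partitions by the block that contains $w^{\otimes r}$. This gives

$$\mathbb E_w\Big[w^{\otimes r}\prod_iL_i(w)\Big]=\sum_Sc_S\,\mathbb E_w\prod_{i\notin S}L_i(w).$$

Define $U_S=c_S/\prod_{i\in S}L_i(w)$. Pairing the identity with $f$ and applying $\mathbb E_0$, we get

$$\mathbb E\langle f,w^{\otimes r}\rangle=\sum_S\mathbb E\langle f,U_S\rangle.\tag{9}$$

Let $i\in S$. Integrating $c_S$ over a Gaussian $x_i$ replaces $L_i$ by the constant $1$, so the integral vanishes. Given $w$, all labels, and all other inputs, $x_i$ has density $L_i(w)$ relative to the Gaussian. Hence $U_S$ has conditional mean zero, and it is orthogonal to every function that does not involve $x_i$.

It follows that the $U_S$ are mutually orthogonal, and that the terms of (9) with $|S|>D$ vanish. By Cauchy–Schwarz and (1),

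$$\big(\mathbb E\langle f,w^{\otimes r}\rangle\big)^2\le\mathbb E\|f\|^2\sum_{|S|\le D}\mathbb E\|U_S\|^2\le\mathbb E\|f\|^2\sum_{|S|\le D}A^{|S|}\,\mathbb E_0\|c_S\|^2.$$

Finally, substitute $L_i(w)=1+\sum_{j\ge k}\zeta_j(y_i)\langle w^{\otimes j},H_j(x_i)\rangle$. By multilinearity and Hermite orthogonality, $\mathbb E_0\|c_S\|^2$ is the inner sum in (8) with $t=|S|$. There are at most $n^t/t!$ sets of size $t$. ∎

*Proof of Theorem 1.* We may assume $D\le n$. Let $J$ be the least even integer with $J\ge1+4(D+1)\log(A(n+1))$. Put $\Lambda=2((D+1)J)^4$, so that $\Lambda^2=O_A(D^{16}\log^8(2n))$.

*Part I: a finitely supported $b$-regular prior, with no description.* Put

$$\bar q=q_\nu(b)+1/b,\qquad\vartheta=A^2\Lambda^2\,\bar q\,(1+n/b)^{1/(k-1)}.$$

We show that every predictor of order $D$ has error at least $V-4\vartheta$. This is trivial if $\vartheta>1/e$. So assume $\vartheta\le1/e$, and note that $\Lambda\bar q\le\vartheta$.

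First take the terms of (8) in which $r,j_1,\dots,j_t$ are all at most $J$. They have $N\le(D+1)J$. By Lemma 6 and $\sum_j\lambda_j^2\le A$, their sum is at most

$$(\Lambda\bar q)^r\exp\Big(\frac{An}{b\bar q}\sum_{j\ge k}\lambda_j^2(\Lambda\bar q)^j\Big)\le\vartheta\exp\Big(\frac{A^2\Lambda^kn\,\bar q^{\,k-1}}b\Big)\le\vartheta\exp(\vartheta^{k-1})\le e\vartheta.$$

The second inequality uses $k\le2(k-1)$.

In each remaining term, some index exceeds $J$. Expand the cumulant into products of moments of its $t+1$ arguments. The absolute values of the coefficients sum to at most $(t+1)^{t+1}$. Every factor is a moment tensor $\mathbb Ew^{\otimes s}$, of norm at most one, and each product has a factor with $s>J$. For that factor, with $w'$ an independent copy of $w$,

$$\|\mathbb Ew^{\otimes s}\|^2=\mathbb E(w^\top w')^s\le\mathbb E(w^\top w')^J=\|\mathbb Ew^{\otimes J}\|^2\le(\Lambda\bar q)^J.$$

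The last step is Lemma 6 with $t=0$. The remaining terms therefore sum to at most

$$e\,(A^2n)^D(D+1)^{2(D+1)}\vartheta^J\le(A(n+1))^{4(D+1)}e^{-(J-1)}\,\vartheta\le\vartheta.$$

Thus $\rho_r^2\le4\vartheta$ for every $r\ge1$.

Expand a predictor in its query as $\hat y=\sum_r\langle f_r,H_r(x)\rangle$, where $f_r=\mathbb E_x[\hat yH_r(x)]$. Each $f_r$ has order $D$. By Lemma 7, the error is

$$\sum_{r\ge0}\mathbb E\|f_r-a_rw^{\otimes r}\|^2\ge\sum_{r\ge k}a_r^2(1-\rho_r^2)\ge V-4\vartheta.$$

*Part II: a finitely supported prior $\mu$.* Apply Proposition 2 with $b/3$ in place of $b$. A predictor's error under $\mu$ is the average of its errors under the components, and $\vartheta$ is affine in $q_\nu$. So the error is at least

$$V-4A^2\Lambda^2\Big(2q_\mu(b)+\frac3b\Big)\Big(1+\frac{3n}b\Big)^{1/(k-1)}.$$

This gives (3) with $36A^2\Lambda^2$ in place of $C_{n,D}$.

*Part III: any prior and any description.* Fix a predictor. The maps $w\mapsto\ell(w^\top x,y)$ and $w\mapsto\sigma(w^\top x)$ are bounded, and their Hermite expansions show that they are continuous into $L^2$. By (1), the predictor is square-integrable under $\mathbb E_0$. Dominated convergence then shows that its error on task $w$ is continuous in $w$.

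Approximating a prior weakly by finitely supported priors and using (Q3) extends Part II to every prior. Finally, apply the result to the conditional prior $\mu_m$ and average over $m$, using $\mathbb E\,q_{\mu_m}(b)=q(b)$. ∎

### A.4 Descriptions of Given Length

**Lemma 8.** *Let $w$ be uniform on the sphere or on $\{\pm d^{-1/2}\}^d$. A description of at most $B$ bits has $q(b)\le(b+2B)/d$.*

*Proof.* Both priors satisfy $\mathbb Ee^{\theta^\top w}\le e^{\|\theta\|^2/(2d)}$. Call the prior $\mu_0$. The variational formula for relative entropy gives $\|\mathbb E_\nu w\|^2\le\frac2d\mathrm{KL}(\nu\|\mu_0)$ for every $\nu$. Take $\nu$ to be the posterior given $(m,u_b)$, and average. This gives $q(b)\le\frac2dI(w;m,u_b)$. By (Q2), $I(w;u_b\mid m)\le b/2$. ∎

*Proof of Theorem 3(i).* Take $b=B+\sqrt d$. Lemma 8 gives $q(b)+1/b\le3b/d$. Moreover,

$$\frac bd\Big(1+\frac nb\Big)^{1/(k-1)}=\Big(\frac{n+b}{n^\star(B)}\Big)^{1/(k-1)}.$$

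Now apply Theorem 1. ∎

**Lemma 9.** *Fix $\varepsilon>0$ and let $d$ be large. A polynomial-time predictor of order $O(\log d)$ has error at most $\varepsilon$ on every task $w$ in each of two cases.*

*(a) It has $O(d^{k/2}\log d)$ demonstrations.*

*(b) It has $O(d\,\Gamma_0^{k-2}\log d)$ demonstrations and a vector $v$ with $|v^\top w-1|\le1/\log^2d$ and $\|v\|^2\le\Gamma_0$, where $1\le\Gamma_0=O(d)$.*

*Proof.* Fix $w$. We use disjoint batches of $s$ demonstrations, with $s$ chosen below. One batch gives

$$T=\frac1{s\lambda_k^2}\sum_i\zeta_k(y_i)H_k(x_i).$$

This tensor satisfies $\mathbb ET=w^{\otimes k}$. With $C_1=A/\lambda_k^4$, it also satisfies $\operatorname{Var}\langle U,T\rangle\le C_1\|U\|^2/s$ for every fixed tensor $U$.

*Part I: reduction to a matrix.* We contract $T$ with a tensor $G$ of order $k-2$ that is independent of its batch. Put $\gamma=\langle G,w^{\otimes(k-2)}\rangle$. We require

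$$|\mathbb E\gamma-1|\le\delta,\qquad\mathbb E\gamma^2\le1+\delta,\qquad\mathbb E\|G\|^2\le\Gamma,$$

with $\delta=O(1/\log^2d)$. We set $s=\lceil C_1d\,\Gamma/\eta\rceil$ for a constant $\eta\le1/4$. There are three constructions.

- In case (b), take $G=v^{\otimes(k-2)}$ and $\Gamma=\Gamma_0^{k-2}$.
- In case (a) with $k$ even, take $G=I_d^{\otimes(k-2)/2}$ and $\Gamma=d^{(k-2)/2}$.
- In case (a) with $k$ odd, take $G=v'\otimes I_d^{\otimes(k-3)/2}$ and $\Gamma=2d^{(k-2)/2}$. Here $v'=T'[I_d^{\otimes(k-1)/2}]$ comes from a fresh batch. It has mean $w$ and variance at most $C_1d^{(k-1)/2}/s\le d^{-1/2}$ in every unit direction, so the requirements hold.

In each case $M=T[G]=\gamma\,ww^\top+\Xi$, where $\mathbb E[\Xi\mid G]=0$. For all fixed vectors $e,e'$,

$$\mathbb E(e^\top\Xi e')^2\le\frac\eta d\,\|e\|^2\|e'\|^2.$$

*Part II: power iteration.* Let $W_t=M_1\cdots M_t$ be a product of independent copies of $M$. Put $\alpha_t=\mathbb E\|W_tw\|^2$ and $F_t=\mathbb E\|W_t\|^2$. Then $\alpha_0=1$, $F_0=d$, and

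$$\alpha_t\le(1+\delta)\alpha_{t-1}+\frac\eta dF_{t-1},\qquad F_t\le(1+\delta)\alpha_{t-1}+\eta F_{t-1}.$$

For large $d$ and $t\le t_0=\lceil\log d\rceil$, induction gives $F_t\le4+\eta^td$ and

$$\alpha_t\le(1+\delta)^t\Big(1+\frac td+\frac\eta{1-\eta}\Big)\le1+2\eta.$$

So $W=W_{t_0}$ satisfies

$$\mathbb EW=(1+o(1))\,ww^\top,\qquad\mathbb E\|Ww\|^2\le1+2\eta,\qquad\mathbb E\|W\|^2\le5.$$

*Part III: prediction.* Choose a constant $J_0\geq k$ with $\sum_{j>J_0}a_j^2\le\varepsilon/3$, and then $\eta$ with $(1+2\eta)^{J_0}\le1+\varepsilon/3$. From one more batch, form $\hat C_j=s^{-1}\sum_iy_iH_j(x_i)$. It has mean $a_jw^{\otimes j}$ and covariance at most $1/s$ times the identity. Using independent copies of $W$, set

$$f_j=(W^{(1)}\otimes\dots\otimes W^{(j)})\,\hat C_j,\qquad\hat y=a_0+\sum_{j=k}^{J_0}\langle f_j,H_j(x)\rangle.$$

Then $\mathbb Ef_j=(1+o(1))a_jw^{\otimes j}$ and $\mathbb E\|f_j\|^2\le a_j^2(1+2\eta)^j+5^j/s$. The error is at most

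$$\sum_{j=k}^{J_0}\mathbb E\|f_j-a_jw^{\otimes j}\|^2+\frac\varepsilon3\le\frac{2\varepsilon}3+o(1).$$

The predictor uses $O(\log d)$ batches. When it is expanded, each term involves at most one demonstration from each batch, so its order is $O(\log d)$. All tensors have bounded order, so it runs in polynomial time. ∎

*Proof of Theorem 3(ii).* If $B\le\sqrt d$, use no description and apply Lemma 9(a). Otherwise put $r=\lfloor B/(4\log_2d)\rfloor$, and split the coordinates into $\lceil d/r\rceil$ blocks of size at most $r$. Some block $S$ has $\|w_S\|^2\ge r/(2d)$.

The description names $S$ and gives the vector $\tilde w_S$ obtained by rounding the entries of $w_S$ to multiples of $d^{-2}$. It has at most $d(2d^2+1)^r\le d^{4r}\le2^B$ possible values. Since $\|\tilde w_S-w_S\|\le\sqrt r/d^2$, the vector $v=\tilde w_S/\|\tilde w_S\|^2$ satisfies

$$\|v\|^2\le4d/r,\qquad|v^\top w-1|\le2d^{-3/2}.$$

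Apply Lemma 9(b). ∎

### A.5 Examples and Corollaries

**The rows of Table 1.** The first row is Lemma 8 with $B=0$, and the third is the same lemma inside the subspace. Lemma 9(a) attains both.

For the Gaussian description $m=w+c^{-1/2}g'$, the pair $(m,u_b)$ is statistically equivalent to $u_{b+c}$. Hence $q(b)=q_0(b+c)$. If $c<\sqrt d$, Lemma 9(a) attains the row. If $\sqrt d\le c\le d$, then $v=m$ meets the conditions of Lemma 9(b), with $\Gamma_0=5d/c$, with probability $1-o(1)$. Clipping the prediction to $[-1,1]$ handles the remaining event.

For the sparse row, generate $w$ by partitioning the coordinates at random into $s$ equal blocks and choosing one signed coordinate in each. Revealing the partition can only increase $q$. Put $\tau=b/s\le1$ and $u=u_b$. Given the partition, the posterior mean of $w_i$ is

$$\frac{\sinh(\sqrt\tau\,u_i)}{\sqrt s\,\sum_{j}\cosh(\sqrt\tau\,u_j)},$$

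where $j$ runs over the block of $i$. The sum is at least $d/s$, and $\mathbb E\sinh^2(\sqrt\tau u_i)=O(\tau)$. Summing over $i$ gives $q(b)=O(s\tau/d)=O(b/d)$.

*Proof of Corollary 4.* (i) Write the flip probability as $(1-\tau)/2$, and define $H_k(x)=\xi\,d^{k/2}e_{i_1}\otimes\dots\otimes e_{i_k}$. This tensor has mean zero and identity covariance. Relative to independent uniform inputs and labels, a demonstration has density

$$1+\tau y\,\langle w^{\otimes k},H_k(x)\rangle.$$

The noiseless query output is $\tau\langle w^{\otimes k},H_k(x)\rangle$. These are the expansions used above, with $\zeta_k(y)=\tau y$, $a_k=\tau$, no other terms, and $A=1/(1-\tau)$. The proofs of Lemmas 7 and 9 use the data model only through these expansions, their orthogonality, and (1). Bessel's inequality replaces the expansion in the query, and Lemma 8 covers the baseline prior. Both theorems follow as before.

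(ii) We use Theorem 2.2 of Schramm and Wein (2022). It concerns $Y=X+G$ with independent standard Gaussian noise $G$. It states that the squared correlation of a scalar target with any degree-$D$ polynomial of $Y$ of unit second moment is at most $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$. Here $\kappa_\alpha$ is the joint cumulant of the target and $\alpha_i$ copies of each entry $X_i$.

Summing over the entries of $w^{\otimes r}$ gives the conclusion of Lemma 7 with

$$\rho_r^2=\sum_{t\le D}\frac{n^t}{t!}\,\|\kappa_{r,k,\dots,k}\|^2.$$

Now repeat the proof of Theorem 1 with $A=1$ and $\Lambda=2k^4(D+1)^4$. No index exceeds $k$, so only the first group of terms in Part I occurs. ∎

*Proof of Corollary 5.* For the lower bound, condition on irrelevance and apply Theorem 3(i) with $B=0$.

For the upper bound, run the predictor of Theorem 3(ii) with accuracy $\varepsilon/2$ and clip it to $[-1,1]$. Compare it with the constant $a_0$ on $O(\varepsilon^{-2})$ fresh demonstrations, and keep the one with the smaller empirical squared loss. By Hoeffding's inequality, the expected error exceeds the smaller of the two errors by at most $\varepsilon/2$. It is therefore at most $\varepsilon$ when the description is relevant, and at most $V+\varepsilon/2$ otherwise. ∎
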